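# Minimal Control Time of Large Generic Quantum Systems with Arbitrary Drift Spectrum: Beyond the Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-level Schrödinger systems with one unbounded control, whose control Hamiltonian has a Haar-distributed eigenbasis and rationally independent eigenvalues. Their state-to-state control time is at most $\pi/2$ times the weight $M_d$ of a minimum spanning tree (MST). Chambrion and Mendico found the order of $M_d$ in an independent surrogate model, and Vecer confirmed their predicted constant in the exact model for the drift spectrum $k^{3/2}$. We treat every non-constant drift spectrum. First, we find the asymptotic value of $M_d$ in the exact model. It is the surrogate value times an explicit factor in $[1,\sqrt\pi]$, which tends to $1$ exactly under the centred Lyapunov condition. Second, we determine the control time itself: with probability exponentially close to one, it is within an absolute constant of the elementary speed limit set by the most weakly coupled level. This gives a necessary and sufficient spectral condition for the control time to vanish in probability. For the spectrum $k^a$, $a>0$, the control time has order $d^{-a}$. At $a=3/2$, the upper bound $O((\ln d)^{-1/2})$ thus improves to the sharp order $d^{-3/2}$.

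## I. Introduction

Does a quantum system become faster to steer when it has more levels? Even with controls of unlimited amplitude, population can move between eigenstates of the control Hamiltonian only through the drift. The geometric theory of time-optimal control rests on this fact [5], [6]. It yields lower bounds in any dimension [7], but matching upper bounds are rare.

For single-input systems, Chambrion [2] bounded the state-to-state control time by moving population along a spanning tree, one edge at a time. The cost of this protocol is governed by an MST weight $M_d$. For a Haar-random control eigenbasis, Chambrion and Mendico [3] placed the control time, in probability, between the orders $v_d^{-1/2}$ and $d^{3/2}v_d^{-1/2}$, where $v_d$ is the variance of the drift spectrum. Their upper bound vanishes for the spectrum $k^a$ when $a>3/2$.

The same authors examined the exponent $3/2$ in [1]. Their theorem states that the MST weight has order $d^{3/2}/\sqrt{v_d\ln d}$ when the couplings are replaced by independent Gaussians. They predicted that $M_d\sqrt{\ln d}\to10/3$ in the exact model, and suggested that the control time decays only logarithmically. Vecer [4] then showed that MST constants for independent edges persist under Haar conjugation. In particular, he proved $\mathbb E M_d\sqrt{\ln d}\to10/3$ for the spectrum $k^{3/2}$ and identified the first correction. For this spectrum, these works leave a factor of order $d^{3/2}/\sqrt{\ln d}$ between the upper and lower bounds on the control time.

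This letter closes that gap and assumes only that the drift spectrum is not constant. The gain comes from using many couplings at once, as in the continuous-time search algorithm of Farhi and Gutmann [8].

*Contributions.* (i) We extend the theorem of [1] to the exact Haar model for every non-constant spectrum, with the exact constant and a uniform error bound (Section III). The case $k^{3/2}$ is due to Vecer. The point here is the absence of spectral conditions, and the resulting departure from the surrogate constant. (ii) We prove that the star-cut lower bound, whose analysis was left open in [1], gives the control time up to an absolute constant with high probability (Section IV). (iii) We express the order of the control time in terms of the spectrum alone. It follows that the MST bound always loses a factor of order at least $d/\sqrt{\ln d}$ (Section V).

## II. Problem Formulation

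Let $d\ge2$, and let $\lambda_1,\dots,\lambda_d$ be real numbers, not all equal, which may depend on $d$. Their mean is $\bar\lambda$ and their variance is $v_d=\frac1d\sum_k(\lambda_k-\bar\lambda)^2$. With $A=\mathrm i\,\mathrm{diag}(\lambda_k)$ and $B\in\mathfrak u(d)$, the system is

$$\dot\psi=(A+u(t)B)\psi,\qquad \psi\in\mathbb C^d,\quad\|\psi\|=1, \tag{1}$$

where $u$ is real, piecewise continuous and unconstrained. The control time $\tau_{SS}^{(d)}$ is the infimal duration of an exact transfer, maximised over initial and final states.

*Generic control Hamiltonians.* Throughout, $B=PDP^\dagger$, where $P$ is Haar-distributed on $U(d)$ and $D$ is diagonal with rationally independent entries. This covers the isotropic ensembles of [1], [3]. We work in the eigenbasis of $B$ and set

$$H=P^\dagger\,\mathrm{diag}(\lambda_k-\bar\lambda)\,P,\qquad C_j=\sum_{k\ne j}|H_{kj}|^2,\qquad \gamma=\min_j\sqrt{C_j}.$$

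The star-cut capacity $C_j$ is a variance:

$$C_j=\sum_k|P_{kj}|^2(\lambda_k-m_j)^2,\qquad m_j=\sum_k|P_{kj}|^2\lambda_k. \tag{2}$$

The law of $H$ is invariant under unitary conjugation. Hence the off-diagonal part of column $j$ is $\sqrt{C_j}$ times a uniform unit vector of $\mathbb C^{d-1}$ that is independent of $C_j$.

Let $M_d$ be the MST weight of the complete graph with edge weights $W_{jk}=|H_{jk}|^{-1}$.

**Proposition 1** (see [2], [3]). *Almost surely, $\dfrac{\pi}{2\gamma}\le\tau_{SS}^{(d)}\le\dfrac\pi2M_d$.*

*Proof.* The upper bound is [2, Prop. 5]. For the lower bound, $p_j=|\psi_j|^2$ satisfies $|\dot p_j|\le2\sqrt{C_jp_j(1-p_j)}$ by Cauchy–Schwarz. Passing from $p_j=1$ to $p_j=0$ therefore takes time at least $\pi/(2\sqrt{C_j})$. ∎

The lower bound is printed in [1], [3] with the constant $2$. We use $\pi/2$, since for $d=2$ the constant $2$ would contradict the upper bound.

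*Notation.* The letters $c,K$ denote positive absolute constants that may change from line to line. They depend neither on $d$ nor on the spectrum. Norms are Euclidean or operator norms, and $P_j$ is column $j$ of $P$. For $z\in\mathbb R$, put

$$\|x\|_z^2=\sum_k(\lambda_k-z)^2|x_k|^2,\qquad X_d(z)=\frac1d\sum_k(\lambda_k-z)^2E_k,$$

where the $E_k$ are independent exponential variables of mean one. If $g$ is a standard complex Gaussian vector, $\|g\|_z^2/d$ has the law of $X_d(z)$.

## III. The Spanning-Tree Weight in the Exact Haar Model

**Theorem 1.** *Let $\kappa_d=\sqrt{v_d}\;\mathbb E\,[X_d(\bar\lambda)^{-1/2}]$. For every non-constant spectrum,*

$$\mathbb E\left|\frac{\sqrt{v_d\ln d}}{d^{3/2}}\,M_d-\kappa_d\right|\le\frac K{\ln d},\qquad 1\le\kappa_d\le\sqrt\pi. \tag{3}$$

*Moreover, $\kappa_d\to1$ if and only if the centred Lyapunov condition $\frac1d\sum_k(\lambda_k-\bar\lambda)^4=o(dv_d^2)$ holds.*

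*Proof. Negative moments.* Let $\rho_j=\sqrt{C_j/v_d}$ and $q_k=|P_{kj}|^2$. By (2), $C_j=\sum_{k<l}q_kq_l(\lambda_k-\lambda_l)^2$. Since $\sum_{k<l}(\lambda_k-\lambda_l)^2=d^2v_d$, the variable $\rho_j^2$ is a convex combination of the $d^2q_kq_l$. The vector $q$ is uniform on the simplex, so Jensen's inequality gives

$$\mathbb E\rho_j^{-3/2}\le\mathbb E(d^2q_1q_2)^{-3/4}=\frac{\Gamma(1/4)^2\,\Gamma(d)}{d^{3/2}\,\Gamma(d-3/2)}\le K. \tag{4}$$

Likewise, $X=X_d(\bar\lambda)/v_d$ is a convex combination of the $E_k$. Thus $\mathbb EX^{-3/4}\le\Gamma(1/4)$, $\mathbb EX^4\le24$, and $1\le\kappa_d\le\Gamma(1/2)$.

*Reduction to single columns.* Root a spanning tree at vertex $1$, and assign to every other vertex the edge to its parent. This gives the lower bound in

$$M^-:=\sum_{j\ge2}\min_{k\ne j}W_{jk}\ \le\ M_d\ \le\ \sum_{j\ge2}\min_{k<j}W_{jk}=:M^+ .$$

The upper bound holds because the edges selected in $M^+$ form a spanning tree.

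The minimum of $W_{jk}$ over $n$ prescribed indices $k\ne j$ equals $\sqrt{d/v_d}\,\rho_j^{-1}Y_n$. Here $Y_n=(d\max_{k\le n}|x_k|^2)^{-1/2}$, with $x$ a uniform unit vector of $\mathbb C^{d-1}$ independent of $\rho_j$. Multiplying $x$ by an independent Gaussian radius couples $Y_n$ with $Z_n=\max_{k\le n}E_k$ so that $\mathbb E|Y_n-Z_n^{-1/2}|\le Kd^{-1/2}$.

The variable $Z_n$ has mean $\sum_{k\le n}1/k$ and variance at most $\pi^2/6$. Its distribution function $(1-e^{-t})^n$ also gives $\mathbb EZ_n^{-1}\le K/\ln n$ for $n\ge2$. By Cauchy–Schwarz and the inequality $|a^{-1/2}-b^{-1/2}|\le|a-b|/(b\sqrt a)$,

$$\mathbb E\big|Y_n-(\ln(n+1))^{-1/2}\big|\le K(\ln(n+1))^{-3/2}.$$

This also holds for $n=1$, as $\mathbb EZ_1^{-1/2}=\sqrt\pi$. Summing over $n$ and using (4), we get $\mathbb E(M^+-M^-)\le Kd^{3/2}v_d^{-1/2}(\ln d)^{-3/2}$. The case $n=d-1$, applied to $M^-$, then gives

$$\mathbb E\Big|\frac{\sqrt{v_d\ln d}}{d^{3/2}}M_d-\frac1d\sum_{j\ge2}\rho_j^{-1}\Big|\le\frac K{\ln d}. \tag{5}$$

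*Averaging.* Construct $P$ by Gram–Schmidt from independent standard Gaussian vectors $g_j$. Then $g_1=r_1P_1$ and $g_2=r_2P_2+\zeta P_1$, where $(r_1,r_2,\zeta)$ is independent of $P$, $\mathbb E|r_j-\sqrt d|\le K$ and $\mathbb E|\zeta|\le1$. We also have

$$\big|\sqrt{C_j}-\|P_j\|_{\bar\lambda}\big|\le|H_{jj}|,\qquad \mathbb EH_{jj}^2=\frac{v_d}{d+1},\qquad\mathbb E\|P_j\|_{\bar\lambda}^2=v_d.$$

So the variables $\chi_j=\|g_j\|_{\bar\lambda}/\sqrt{dv_d}$, $j=1,2$, which are independent copies of $\sqrt X$, satisfy $\mathbb E|\rho_j-\chi_j|\le Kd^{-1/2}$.

The function $\varphi(t)=\min(1/t,d^{1/8})$ is $d^{1/4}$-Lipschitz. Hence

$$\mathbb E|\varphi(\rho_j)-\varphi(\chi_j)|\le Kd^{-1/4},\qquad|\mathrm{Cov}(\varphi(\rho_1),\varphi(\rho_2))|\le Kd^{-1/8}.$$

By the negative moment bounds, replacing $1/t$ by $\varphi(t)$ at $t=\rho_j$ or $t=\chi_j$ costs at most $Kd^{-1/16}$ in $L^1$. Since the $\rho_j$ are exchangeable, $\mathbb E|\frac1d\sum_{j\ge2}\rho_j^{-1}-\kappa_d|\le Kd^{-1/16}$. With (5), this proves (3).

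*The Lyapunov condition.* This condition says exactly that $\mathrm{Var}\,X\to0$. As $\mathbb EX^4\le24$, it is equivalent to $X\to1$ in probability. In that case $\kappa_d\to1$ by uniform integrability. Conversely, $\kappa_d-1$ is the expectation of $X^{-1/2}-1+(X-1)/2$. This function of $X$ is convex, nonnegative and zero only at $1$. So $\kappa_d\to1$ forces $X\to1$ in probability. ∎

## IV. The Minimal Control Time

**Theorem 2.** *There are absolute constants $c,K>0$ such that, for every $d$ and every non-constant spectrum, with probability at least $1-Ke^{-cd}$,*

$$\frac\pi2\,\max_jC_j^{-1/2}\ \le\ \tau_{SS}^{(d)}\ \le\ K\max_jC_j^{-1/2}. \tag{6}$$

We will move the populations along two straight segments, through an almost uniform distribution. By convex duality, the speed available on a segment is given by the maxima of certain quadratic forms. Random phases give a lower bound for these maxima, up to an error caused by flows inside the intermediate distribution. The main step, Proposition 3, shows that those flows can be compensated, however large $\|H\|$ is.

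### A. Steering the populations

Identify $f\in\mathbb R^d$ with a diagonal matrix. Along (1), the derivative of $\langle\psi,f\psi\rangle$ is

$$Q_f(\psi)=\langle\psi,\mathrm i[f,H]\psi\rangle .$$

This form does not change when a scalar is added to $f$ or to $H$. It satisfies

$$|Q_f(\psi)|\le2|\langle\psi,Hf\psi\rangle|,\qquad Q_f(a+b)=Q_f(a)+Q_f(b)+2\,\mathrm{Re}\langle b,\mathrm i[f,H]a\rangle. \tag{7}$$

For a vector $p\ge0$, define

$$h_p(f)=\max_{|\psi_j|^2\le p_j}Q_f(\psi),\qquad \bar h_p(f)=\max_{|\psi_j|^2\le p_j}|Q_f(\psi)|.$$

Both are nonnegative, and both are nondecreasing and homogeneous of degree one in $p$. The matrix $[f,H]$ has zero diagonal, so $Q_f$ is real-affine in each coordinate. The maximum $h_p(f)$ is therefore attained with $|\psi_j|^2=p_j$ for all $j$.

The next lemma uses the standard convexification by fast pulses [2], [5], [6].

**Lemma 1.** *Let $p,q$ be probability vectors and $\nu>0$. Suppose that*

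$$h_{(1-s)p+sq}(f)\ge\nu\sqrt{s(1-s)}\;|\langle f,q-p\rangle|\qquad(f\in\mathbb R^d,\ 0<s<1). \tag{8}$$

*Then any state with populations $p$ can be steered, in time $\pi/\nu$, arbitrarily close to any state with populations $q$, and conversely.*

*Proof.* Let $\mathcal U(t)$ be the closure of the set of propagators at time $t>0$. By Kronecker's theorem, $\{e^{vD}:v\in\mathbb R\}$ is dense in the diagonal unitaries. Short strong pulses then show that $\Theta e^{\mathrm itH}\Theta'\in\mathcal U(t)$ for all diagonal unitaries $\Theta,\Theta'$. Let $\mathcal K$ be the convex hull of the matrices $\Theta^\dagger H\Theta$. By Trotter's formula, $e^{\mathrm it(H'+\Delta)}\in\mathcal U(t)$ for all $H'\in\mathcal K$ and all real diagonal $\Delta$.

Put $s(t)=\sin^2(\nu t/2)$, $p(t)=(1-s(t))p+s(t)q$ and $r_j(t)=\sqrt{p_j(t)}$. Then $\dot p=\nu\sqrt{s(1-s)}\,(q-p)$ on $(0,\pi/\nu)$. The compact convex set

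$$\big\{\big(2r_j\,\mathrm{Re}(\mathrm iH'r)_j\big)_j:\ H'\in\mathcal K\big\}$$

has support function $h_{p(t)}$. By (8), it contains $\dot p(t)$. Choose a corresponding $H'$. After averaging over the phases of the coordinates with $r_j=0$, we may assume that $(H'r)_j=0$ for those coordinates. Set $\Delta_j=-\mathrm{Re}(H'r)_j/r_j$ if $r_j>0$, and $\Delta_j=0$ otherwise. Then $\dot r=\mathrm i(H'+\Delta)r$ at time $t$.

On a compact subinterval of $(0,\pi/\nu)$, the curve $r$ is smooth with constant support, and $\Delta$ is bounded. Thus

$$e^{\mathrm i\varepsilon(H'+\Delta)}r(t)=r(t+\varepsilon)+O(\varepsilon^2)$$

uniformly there. Propagators are unitary, so the errors of successive steps at most add, and their sum tends to zero with $\varepsilon$. Let the subinterval exhaust $(0,\pi/\nu)$, and adjust the initial and final phases by pulses. The converse holds because (8) is symmetric in $p$ and $q$. ∎

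To bound $h$ from below, we use the random-phase argument behind Littlewood's mixed-norm inequality [9].

**Lemma 2.** *For all vectors $p,q\ge0$,*

$$\mathcal G_f(p,q):=\sum_k\Big(q_k\sum_jp_j|H_{jk}|^2(f_j-f_k)^2\Big)^{1/2}\le2h_{p+q}(f)+\bar h_q(f).$$

*Proof.* Let $a_j=\sqrt{p_j}\,\xi_j$, with independent uniform phases $\xi_j$. Then $\mathbb EQ_f(a)=0$. Given $a$, choose $b$ with $|b_k|^2=q_k$ so that the cross term in (7) equals $2\sum_k\sqrt{q_k}\,|Z_k|$, where $Z_k=([f,H]a)_k$. Each $Z_k$ is a linear combination of the $\xi_j$, so $\mathbb E|Z_k|^4\le2(\mathbb E|Z_k|^2)^2$. Hölder's inequality gives $\mathbb E|Z_k|\ge(\mathbb E|Z_k|^2/2)^{1/2}$. Hence

$$\mathbb EQ_f(a+b)\ge\sqrt2\,\mathcal G_f(p,q)-\bar h_q(f).$$

The left side is at most $2h_{p+q}(f)$, since $|a_j+b_j|^2\le2(p_j+q_j)$. ∎

### B. Properties of the Haar model

The following is a standard fact of Kashin type [10]. We include the net argument; see [11] for the norm, net and concentration estimates used in this subsection.

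**Lemma 3.** *For each $\eta\in(0,1)$ there is $\alpha>0$ with the following property. Let $V$ be a uniformly random subspace of $\mathbb C^d$ of dimension $m\le\eta d/2$. With probability at least $1-Ke^{-cd}$, every $x\in V$ satisfies $|x_k|\ge\alpha\|x\|/\sqrt d$ for all but at most $\eta d$ indices.*

*Proof.* Write $V$ as the range of a standard complex Gaussian $d\times m$ matrix $G$. We have $\|G\|\le3\sqrt d$ outside an event of probability $Ke^{-cd}$. Put $l=\lceil\eta d\rceil$, and fix an $\alpha$-net of the unit sphere of $\mathbb C^m$ with at most $(3/\alpha)^{2m}\le(3/\alpha)^l$ points.

If the norm bound holds and the conclusion fails, then $\|G_Iy\|\le6\alpha\sqrt d$ for some set $I$ of $l$ rows and some net point $y$. For fixed $I$ and $y$, this has probability at most $(36\alpha^2d)^l/l!\le(36e\alpha^2/\eta)^l$. The union bound is $2^d(108e\alpha/\eta)^l$, which is at most $e^{-d}$ for small $\alpha$. ∎

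**Proposition 2.** *Fix a sufficiently large integer $n$. For $d$ large in terms of $n$, the following hold with probability at least $1-Ke^{-c_nd}$, where $c_n>0$ depends only on $n$. The constants in (a)–(c) do not depend on $n$.*

*(a) For every $j$ and every set $I$ with $|I|\ge d/200$, we have $\sum_{k\in I}|P_{kj}|^2\ge c$.*

*(b) For an absolute $\alpha>0$, every set $\mathcal N_j=\{k\ne j:|H_{jk}|\ge\alpha\gamma/\sqrt d\}$ has at least $0.98d$ elements.*

*(c) There is a real shift $H_0=H-z_0$, with $\frac12\|H\|\le\|H_0\|\le2\|H\|$, such that*

$$\frac1{\sqrt d}\sum_{k\in S}|(H_0x)_k|\ge c\|H_0x\|-K\gamma\|x\|\qquad(x\in\mathbb C^d,\ |S|\ge d/10).$$

*(d) Every principal submatrix of $H$ of size at most $d/n$ has norm at most $n^{-1/3}\|H\|$.*

*Proof.* For (a), apply Lemma 3 with $\eta=1/400$ to each column of $P$. For (b), apply it in dimension $d-1$, with $\eta=1/100$, to the off-diagonal part of each column of $H$.

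For (c), let $m=\lfloor d/200\rfloor$. Let $[z_0-w,z_0+w]$ be a shortest interval containing at least $d-m$ eigenvalues of $H$, counted with multiplicity. Both $0$ and $z_0$ lie in the convex hull of the spectrum of $H$, which gives the comparison of norms. By minimality, any real number is at distance at least $w$ from more than $m$ eigenvalues. Thus (2) and (a) give $w\le K\gamma$.

Split $H_0=H_1+H_2$ spectrally, with $H_1$ carrying the eigenvalues of $H$ outside the interval. Then $\|H_2\|\le w\le K\gamma$, and the range of $H_1$ is a uniformly random subspace of dimension at most $m$. Lemma 3 with $\eta=1/100$ gives $d^{-1/2}\sum_{k\in S}|(H_1x)_k|\ge c\|H_1x\|$ for all $x$ and all $|S|\ge d/10$. The triangle inequality yields (c).

For (d), fix a unit vector $x$. Then $\langle x,Hx\rangle$ is a centred, $2\|H\|$-Lipschitz function of the uniform vector $Px$. By concentration on the sphere, its modulus exceeds $\frac12n^{-1/3}\|H\|$ with probability at most $2\exp(-cdn^{-2/3})$. Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor d/n\rfloor$. These nets have at most $(81en)^{d/n}$ points in total. The norm of each submatrix is at most twice the largest modulus of its quadratic form on the corresponding net. For large $n$, a union bound concludes the proof. ∎

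### C. Reversing the flows in a flat distribution

Call a probability vector $q$ *flat* if $q_k\le1.05/d$ for all $k$. The rest of this section is deterministic.

**Proposition 3.** *Assume (a)–(d), with $n$ a sufficiently large absolute constant and $d$ large. Then $\bar h_q(f)\le Kh_q(f)$ for every flat $q$ and every $f\in\mathbb R^d$.*

*Proof.* The set $J=\{k:q_k\ge1/(4d)\}$ has at least $0.93d$ elements. Order it by increasing values of $f$, and split it into consecutive blocks $J_-,J_0,J_+$, each of size at least $0.3d$. After adding a constant to $f$, its extreme values on $J_0$ are $\pm\omega$, with $\omega\ge0$.

There is a set $S\subset J_0$ with $0.15d\le|S|\le0.4d$ on which either $f\le0$ or $f\ge0$. Take $T=J_+$ in the first case and $T=J_-$ in the second. Then

$$|f_j-f_k|\ge\omega\qquad(j\in T,\ k\in S). \tag{9}$$

Write $h=h_q(f)$ and $\phi=(\sum_jq_jf_j^2)^{1/2}$. Since $|f|\ge\omega$ on $T$ and $q(T)\ge c$, we have $\omega\le K\phi$.

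*Step 1: random phases.* We claim that

$$\gamma\phi\le K\big(h/\varepsilon+\varepsilon\,\omega\|H\|\big)\qquad(0<\varepsilon\le1). \tag{10}$$

Let $q'=\varepsilon^2\mathbf 1_{J_0}/(4d)$, so that $q'\le q$. By (7), $\bar h_{q'}(f)\le\varepsilon^2\omega\|H\|$. Lemma 2 and Minkowski's inequality give

$$4h+\varepsilon^2\omega\|H\|\ge\mathcal G_f(q,q')\ge\frac\varepsilon2\Big(\sum_jq_jL_j^2\Big)^{1/2},\qquad L_j=\frac1{\sqrt d}\sum_{k\in J_0}|H_{jk}|\,|f_j-f_k|.$$

By (b), $L_j\ge c\gamma|f_j|$ whenever $|f_j|\ge2\omega$. By (b) and (9), $L_j\ge c\gamma\omega$ for $j\in T$. Since $\phi^2\le4\omega^2+\sum_{|f_j|\ge2\omega}q_jf_j^2$, we get $\sum_jq_jL_j^2\ge c\gamma^2\phi^2$. This proves (10).

*Step 2: coherent phases.* We claim that

$$\omega\|H\|\le K(h+\gamma\omega). \tag{11}$$

We may assume that $\omega>0$ and that $\|H\|/\gamma$ exceeds a large absolute constant, since (11) is otherwise immediate.

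Let $z$ be a unit eigenvector of $H_0$ whose eigenvalue has modulus $\|H_0\|$. Let $x$ be supported on $T$, with entries of modulus $1/(2\sqrt d)$ and the same phases as $z$. Applying (c) to $z$ and $T$ gives

$$\|H_0x\|\ge|\langle H_0z,x\rangle|=\frac1{2\sqrt d}\sum_{j\in T}|(H_0z)_j|\ge c\|H\|.$$

Now apply (c) to $x$ and $S$. As $x$ vanishes on $S$,

$$\frac1{\sqrt d}\sum_{k\in S}|(Hx)_k|\ge c_1\|H\|,$$

where $c_1\in(0,1]$ is absolute and does not depend on $n$.

Partition $S$ into at most $2n$ sets of size at most $d/n$, on each of which $f$ varies by at most $\omega/n$. To do so, cut the range of $f$ on $S$ into $n$ equal intervals, then subdivide by size. One part $S'$ satisfies

$$\frac1{\sqrt d}\sum_{k\in S'}|(Hx)_k|\ge\frac{c_1\|H\|}{2n}.$$

Pick $k_0\in S'$ and put $g=f-f_{k_0}$, so that $Q_g=Q_f$. Define $y_j=\omega x_j/g_j$ on $T$, and $y_j=0$ elsewhere. Then $gy=\omega x$, and $|y_j|\le|x_j|$ by (9). Choose $b$ supported on $S'$, with entries of modulus $1/(2\sqrt d)$ and phases such that

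$$-2\,\mathrm{Re}\langle b,\mathrm iHgy\rangle\ge\frac{c_1\omega\|H\|}{2n}.$$

We have $\|b\|\le n^{-1/2}$, $\|gb\|\le\omega n^{-3/2}$ and $\|y\|\le\|x\|\le1$. By (7) and (d),

$$|Q_g(y)|\le2\omega\|H\|,\qquad|\langle b,gHy\rangle|\le n^{-3/2}\omega\|H\|,\qquad|Q_g(b)|\le2n^{-7/3}\omega\|H\|.$$

Take $t=c_1/(8n)$. The supports of $y$ and $b$ are disjoint subsets of $J$, so $ty+b$ is admissible in the definition of $h$. Therefore

$$h\ge Q_g(ty+b)\ge\frac{\omega\|H\|}{n^2}\Big(\frac{c_1^2}{32}-\frac{c_1}{4\sqrt n}-\frac2{n^{1/3}}\Big).$$

Fix $n$ so large that Proposition 2 applies and the bracket is at least $c_1^2/64$. This proves (11).

Insert $\gamma\omega\le K\gamma\phi$ and (10) into (11), and take $\varepsilon$ to be a small absolute constant. We obtain

$$\omega\|H\|+\gamma\phi\le Kh. \tag{12}$$

*Step 3: arbitrary phases.* Let $|a_j|^2\le q_j$ for all $j$, and put $Y=\|H_0fa\|$. Then $\|fa\|\le\phi$, and (7) with $H_0$ in place of $H$ gives $|Q_f(a)|\le2Y$. By (c), we can choose $b$ supported on $J_0$, with entries of modulus $1/(2\sqrt d)$, such that

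$$-2\,\mathrm{Re}\langle b,\mathrm iH_0fa\rangle\ge c_2Y-K\gamma\phi,$$

where $c_2\in(0,1]$ is absolute. Since $\|fb\|\le\omega$, both $|Q_f(b)|$ and $|\langle b,fH_0a\rangle|$ are at most $K\omega\|H\|$. For $t=c_2/4$ we have $|ta_k+b_k|^2\le4q_k$, so

$$4h\ge Q_f(ta+b)\ge(c_2t-2t^2)Y-K\big(\gamma\phi+\omega\|H\|\big).$$

By (12), $Y\le Kh$. Hence $|Q_f(a)|\le Kh$. ∎

### D. Proof of Theorem 2

The lower bound is Proposition 1. For the upper bound we may take $d$ larger than an absolute constant, because the probability estimate is otherwise empty for large $K$. Work on the event of Proposition 2, with $n$ fixed as above.

*The intermediate distribution.* Let $p$ and $p'$ be the populations of two states. By (b), each set $\mathcal N_j\cap\mathcal N_l$ has at least $0.96d$ elements. Let $U_{jl}$ be the uniform probability on it, and define

$$\mu_{jk}=p_j\sum_lp'_l\,U_{jl}(k),\qquad q_k=\sum_j\mu_{jk}.$$

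Then $q$ is flat, $\mu$ has marginals $p$ and $q$, and

$$\mu_{jk}\le\frac{1.05}{d}\,p_j\mathbf 1_{\{k\in\mathcal N_j\}}\le\frac K{\gamma^2}\,p_j|H_{jk}|^2.$$

By Cauchy–Schwarz in $j$, every $f\in\mathbb R^d$ satisfies

$$|\langle f,q-p\rangle|\le\sum_{j,k}\mu_{jk}|f_j-f_k|\le\sum_k\Big(q_k\sum_j\mu_{jk}(f_j-f_k)^2\Big)^{1/2}\le\frac K\gamma\,\mathcal G_f(p,q).$$

*The two segments.* Write $p_s=(1-s)p+sq$. Apply Lemma 2 to $(1-s)p$ and $sq$, then use Proposition 3 and $sq\le p_s$:

$$\sqrt{s(1-s)}\;\mathcal G_f(p,q)\le2h_{p_s}(f)+s\,\bar h_q(f)\le Kh_{p_s}(f).$$

So (8) holds with $\nu=c\gamma$. The definition of $q$ is symmetric in $p$ and $p'$, so (8) also holds for the pair $(p',q)$. By Lemma 1, from any state a dense set of states is reachable in time $K/\gamma$.

*Exact transfer.* We finish with the accessibility argument of [2, Lemma 8]. The gaps between the eigenvalues of $D$ are distinct, and almost surely all off-diagonal entries of $H$ are nonzero. Polynomials in $\mathrm{ad}_D$ therefore isolate each transition of the drift, and the Lie algebra of (1) contains $\mathfrak{su}(d)$.

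Krener's theorem [12, Ch. 8] states that, for a bracket-generating system, the set reachable in time at most $\varepsilon$ has nonempty interior. Applied to the reversed system, it gives a nonempty open set of states that can be steered exactly to the target in time at most $\varepsilon$. This open set meets the dense set above. Hence $\tau_{SS}^{(d)}\le K/\gamma+\varepsilon$ for every $\varepsilon>0$. ∎

## V. Dependence on the Drift Spectrum

The MST weight is governed by a negative moment of $X_d$. The control time is governed by a low quantile. Let $\lambda_*$ be a median of the spectrum, and define $s_d>0$ by

$$\mathbb P\big(X_d(\lambda_*)\le s_d\big)=1/d.$$

**Theorem 3.** *For every non-constant spectrum and every $R\ge1$,*

$$\mathbb P\Big(R^{-1}\le\sqrt{s_d}\;\tau_{SS}^{(d)}\le R\Big)\ge1-KR^{-1/4}-Ke^{-cd}.$$

*In particular, $\tau_{SS}^{(d)}\to0$ in probability if and only if $s_d\to\infty$.*

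*Proof. Reduction to a seminorm.* By (2), $\|P_j\|_{\lambda_*}^2=C_j+(m_j-\lambda_*)^2$. At least half of the eigenvalues are at distance at least $|m_j-\lambda_*|$ from $m_j$. Proposition 2(a) thus gives $(m_j-\lambda_*)^2\le KC_j$. Put $Z=\min_j\|P_j\|_{\lambda_*}^2$. By Theorem 2, outside an event of probability $Ke^{-cd}$,

$$c\le\sqrt Z\,\tau_{SS}^{(d)}\le K. \tag{13}$$

*The smallest column.* Let $F$ be the distribution function of $X_d(\lambda_*)$. Each column has the law of $g/\|g\|$, and $\mathbb P(\|g\|^2>2d)\le e^{-cd}$. A union bound gives

$$\mathbb P(Z\le x)\le dF(2x)+Ke^{-cd}. \tag{14}$$

In the Gram–Schmidt construction, $P_j=\Pi_jg_j/\|\Pi_jg_j\|$, where $\Pi_j$ projects orthogonally to the earlier columns. Anderson's inequality [13] states that translating a symmetric convex set cannot increase its centred Gaussian measure. Given the earlier columns, $g_j$ is the sum of the independent vectors $\Pi_jg_j$ and $g_j-\Pi_jg_j$. So the conditional probability of $\|\Pi_jg_j\|_{\lambda_*}^2\le dx$ is at least $F(x)$. Moreover, $\|\Pi_jg_j\|^2\ge d/4$ for all $j\le d/2$ outside an event of probability $Ke^{-cd}$. Hence

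$$\mathbb P(Z>4x)\le(1-F(x))^{\lfloor d/2\rfloor}+Ke^{-cd}. \tag{15}$$

*Growth of $F$.* Rescale so that $X_d(\lambda_*)=\sum_ka_kE_k$ with $\sum_ka_k=1$. Markov's inequality gives $F(4)\ge3/4$, and its exponential form gives

$$F(x)\le e\prod_k(1+a_k/x)^{-1}\le ex. \tag{16}$$

The median of $F$ therefore lies in $[1/(2e),4)$. Next,

$$F(e^t)=\int_{\mathbb R^d}\mathbf 1\Big\{\ln\sum_ka_ke^{y_k}\le t\Big\}\prod_ke^{y_k-e^{y_k}}\,dy .$$

The integrand is log-concave in $(y,t)$, and marginals of log-concave functions are log-concave [14]. So $t\mapsto\ln F(e^t)$ is concave. To the left of the median, its slope is at least $\ln(3/2)/\ln(8e)>1/8$. For $L\ge1$ this yields

$$F(s_d/L)\le L^{-1/8}/d,\qquad F(Ls_d)\ge\min\big(L^{1/8}/d,\,1/2\big).$$

Insert these bounds into (14) and (15) with $L=cR^2$, and use (13). Bounded values of $R$ are covered by enlarging $K$. ∎

**Corollary 1.**

*(i) For $\lambda_k=k^a$ with $a>0$, with probability at least $1-Ke^{-cd}$, the quantity $d^a\tau_{SS}^{(d)}$ lies between two positive constants that depend only on $a$.*

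*(ii) For $\lambda_k=\ln k$, with the same probability, $c\le\tau_{SS}^{(d)}\le K$.*

*(iii) For every sequence of non-constant spectra, $\tau_{SS}^{(d)}/M_d=O_{\mathbb P}(\sqrt{\ln d}/d)$. This order is attained for $\lambda_k=k!$.*

*Proof.* Since $\sum_jC_j\le\mathrm{Tr}\,H^2=dv_d$, we always have $\gamma\le\sqrt{v_d}$. By (2) and Proposition 2(a), $\gamma$ is at least a constant times the interquartile range of the spectrum. Both bounds have order $d^a$ in case (i), and order $1$ in case (ii). Theorem 2 gives these two statements.

For (iii), $\mathbb EX_d(\lambda_*)\ge v_d$, so (16) gives $s_d\ge v_d/(ed)$. The bound follows from Theorems 1 and 3.

For $\lambda_k=k!$, we have $v_d\sim(d!)^2/d$. Also $X_d(\bar\lambda)/v_d$ converges in law to $E_1$, so $\kappa_d\to\sqrt\pi$. Finally, $dX_d(\lambda_*)/(d!-\lambda_*)^2$ is the sum of $E_d$ and an independent nonnegative variable of mean $O(d^{-2})$. Its $1/d$-quantile thus has order $1/d$, and $s_d\asymp(d!/d)^2$. ∎

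Table I compares the two quantities. The middle column follows from Theorem 1.

**Table I.** MST weight and control time as $d\to\infty$, in probability.

| $\lambda_k$ | Asymptotic value of $M_d$ | Order of $\tau_{SS}^{(d)}$ |
|---|---|---|
| $\ln k$ | $d^{3/2}/\sqrt{\ln d}$ | $1$ |
| $k^a$, $a>0$ | $\frac{(a+1)\sqrt{2a+1}}{a}\,d^{3/2-a}/\sqrt{\ln d}$ | $d^{-a}$ |
| $k^{3/2}$ | $\frac{10}{3}/\sqrt{\ln d}$ (see [1], [4]) | $d^{-3/2}$ |
| $k!$ | $\sqrt\pi\,d^2/(d!\sqrt{\ln d})$ | $d/d!$ |

## VI. Conclusion

With one unbounded control and a generic control Hamiltonian, the state-to-state control time has, with high probability, the order of the speed limit of the most weakly coupled level. This holds for every non-constant drift spectrum. The exponent $3/2$ and the logarithmic decay found in [1] describe the spanning-tree protocol. The optimal time vanishes polynomially for every spectrum $k^a$ with $a>0$, including that of the harmonic oscillator, and it stays of order one for the spectrum $\ln k$.

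We have not optimised the constant in (6), and we do not know whether $d^a\tau_{SS}^{(d)}$ converges. The proof also gives no estimate of the control amplitude needed to approach these times.
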